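# AN EXPONENTIAL LOWER BOUND FOR ALGEBRAIC SOLVABILITY CRITERIA ASSOCIATED WITH PRODUCTS OF SECOND-ORDER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact solvability criteria for the absolute value equation $Ax-|x|=b$ associated with a product of second-order cones. A criterion is a finite procedure that uses rational constants, arithmetic, sign tests, arbitrary radicals, and real roots of polynomials of degree at most $d$. Suppose that it extracts at most $T$ roots and increases the height of rational data by at most a factor $\delta$, up to an additive constant. For an explicit rational orthogonal matrix $A$ of order $n$, we prove unconditionally that deciding solvability requires $Td\delta\ge 2^{\Omega(n)}$. The same bound holds for second-order cone feasibility and for certain uniqueness and eigenvalue complementarity questions. If heights are unrestricted but roots are not allowed, we obtain an exponential bound on the running time under the $\tau$-conjecture.

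*2020 Mathematics Subject Classification.* 90C33, 68Q17, 14D06.

*Key words and phrases.* Solvability, second-order cone, absolute value equations, lower bound, fibred surface.

## 1. Introduction

This paper concerns necessary and sufficient conditions for the solvability of absolute value equations associated with second-order cones (SOCAVEs). These equations are

$$Ax-|x|=b \tag{1.1}$$

and, more generally,

$$Ax+B|x|=b, \tag{1.2}$$

with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The absolute value is taken with respect to

$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r},\qquad \mathcal K^{l}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}\mid \|x_2\|\le x_1\}.$$

Hu, Huang and Zhang [11] and Miao, Hsu, Nguyen and Chen [15] gave sufficient conditions for existence, nonexistence and uniqueness of solutions. Their conditions are expressed through singular values, spectral radii and norms. For instance, (1.1) has a unique solution when all singular values of $A$ exceed $1$. For a single cone, exact conditions are known as well. Yang and Yuan [25] characterized global unique solvability of the associated linear complementarity problem by linear algebra. More generally, the algorithm of Grigoriev and Pasechnik [8] decides the solvability of (1.2) with $n^{O(r)}$ arithmetic operations.

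The paper [15] also treats the quadratic eigenvalue complementarity problem

$$\text{SOCQEiCP}(A,B,C):\quad y=\lambda^2Ax+\lambda Bx+Cx,\quad x,y\in\mathcal K,\quad x^Ty=0,\quad a^Tx=1,$$

where $a\in\operatorname{int}\mathcal K$ is fixed, and its linear case $\text{SOCEiCP}(B,C)=\text{SOCQEiCP}(0,B,-C)$. It works with one cone and notes that its analysis extends to Cartesian products. This raises a basic question. Can conditions built from polynomially many singular values, eigenvalues and norms be both necessary and sufficient on products?

We give a negative answer for a broad class of conditions, described in Definition 2.2. A *criterion* may use any finite number of arithmetic operations and sign tests, with rational constants. It may also extract $T$ roots, nested in any way. Each root is either a radical of arbitrary order or a real root of a polynomial of degree at most $d$. On rational data of height $h$, the numbers that it computes must have height at most $\delta h+O(1)$. We normalize $T,\delta\ge1$ and $d\ge3$. For each $m\ge3$, Theorem 4.4 gives a product cone and a rational orthogonal matrix $A$ of order $12m+13$ such that every criterion for the solvability of (1.1) satisfies

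$$864\,d^3T^2\delta^2\ \ge\ 2^m. \tag{1.3}$$

No unproved hypothesis is used. All singular values of $A$ equal $1$, so the obstruction appears on the boundary of the known sufficient condition. The problem there is still convex, and (1.3) also holds for second-order cone and semidefinite feasibility.

The result bears on the conic analogue of Smale's ninth problem [20], which asks whether feasibility can be decided in a number of operations polynomial in the dimension alone. Ramana [18] showed that semidefinite feasibility lies in $\mathrm{NP}\cap\mathrm{coNP}$ over the reals, and Hu [10] recently constructed an exact alternative system using only second-order cones. For rational data in the Turing model, see [23, 14].

Two methods are known for proving lower bounds of this general kind. The first uses the degree of the boundary of the set to be decided, as in Koiran's weak model [12, 7]. Such degrees are large in conic optimization [16], but the method fails once roots are allowed. For example, $\sum_{i=1}^m\sqrt{a_i}\ge c$ has a boundary of degree $2^m$ and is tested with $m$ square roots. The second method is Galois theory, which shows that certain solutions cannot be *computed* by radicals or by roots of low degree [1, 2]. It does not by itself apply to *decision* problems. The positive root $\alpha$ of $t^{2^m}-t-1$ is not expressible by radicals for $m\ge3$, yet for $\eta\ge0$ the inequality $\eta\le\alpha$ is equivalent to $\eta\le(\eta+1)^{1/2^m}$.

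Our new ingredient is Theorem 3.3. It bounds the number of lines in a pencil whose preimages in a covering of the plane split into two large parts. Bounds on reducible members of pencils go back to Stein [21] and Vistoli [24]. The point here is that the bound depends on the ramification per sheet and not on the number of sheets, which may be exponential in $T$.

We complement (1.3) with a conditional result in which heights are unrestricted but roots are not allowed (Theorem 4.6). Neither result is a lower bound in the Turing model.

We end the introduction with some notation. For a rational vector $p=(p_1/p_0,\dots,p_k/p_0)$ with coprime integers $p_0,\dots,p_k$, its height is $h(p)=\log\max_i|p_i|$. For an algebraic number $\theta$ with primitive minimal polynomial $a_0\prod_{i=1}^k(t-\theta_i)\in\mathbb Z[t]$, its Weil height is

$$h(\theta)=\frac1k\Big(\log|a_0|+\sum_{i=1}^k\log\max\{1,|\theta_i|\}\Big).$$

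The symmetric and alternating groups are denoted by $\mathfrak S_D$ and $\mathfrak A_D$.

## 2. Preliminaries

This section fixes the class of criteria and collects the facts that we need about cones, algebraic functions and surfaces.

Every $x\in\mathbb R^n$ can be written uniquely as $x=x_+-x_-$ with $x_+,x_-\in\mathcal K$ and $x_+^Tx_-=0$, and $|x|=x_++x_-$. This gives the following standard reformulation.

**Lemma 2.1.** *Let $\mathcal K'\subset\mathbb R^l$ be a product of second-order cones, $G\in\mathbb Q^{l\times k}$ and $g\in\mathbb R^l$. Put $\mathcal K=\mathbb R^k_+\times\mathcal K'$ and*

$$W=\begin{bmatrix}0&-G^T\\ G&0\end{bmatrix},\qquad A=(I-W)^{-1}(I+W),\qquad b=-2(I-W)^{-1}\begin{bmatrix}0\\ g\end{bmatrix}.$$

*Then $A$ is rational and orthogonal. The SOCAVE (1.1) has a solution if and only if $Gz+g\in\mathcal K'$ for some $z\ge0$.*

*Proof.* The matrix $A$ is the Cayley transform of a rational skew-symmetric matrix. Equation (1.1) is equivalent to $x_-=Wx_++(0,g)$. If $x_+=(z,y)$ satisfies this, then $z\ge0$ and $Gz+g\in\mathcal K'$. Conversely, given such a $z$, take $x_+=(z,0)$ and $x_-=(0,Gz+g)$. □

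**Definition 2.2.** Let $T,\delta\ge1$ and $d\ge3$. A *criterion of type* $(T,d,\delta)$ is a finite computation tree with real inputs and with leaves labelled "yes" or "no", subject to the following rules.

(a) Each inner node either branches on the sign of an available number or computes one of the following:

- a rational constant, or the sum, difference, product or quotient of two available numbers;
- a radical $f^{1/e}$ of an available number $f\ge0$, where the positive integer $e$ is arbitrary;
- the $i$-th real root of a monic polynomial of degree at most $d$ with available coefficients.

The operations must be defined for all inputs under consideration that reach the node.

(b) Each path has at most $T$ nodes of the last two kinds.

(c) There is a constant $c$ such that, for every rational input $p$ under consideration, every number computed has height at most $\delta h(p)+c$.

The constant $c$ and the number of arithmetic operations and tests are unrestricted, and a different tree may be used in each dimension. Determinants, inverses, singular values, spectral radii and $|x|$ can all be computed with $T,d,\delta$ polynomial in $n$. Condition (c) plays the role of the degree bound in [12], and the root nodes are as in [2].

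Next we recall some facts about algebraic functions of two variables. Let $L$ be an extension of $\mathbb C(\xi,\eta)$ of degree $M$, and let $\pi:Y\to\mathbb P^2$ be the normalization of the plane in $L$. The map $\pi$ is finite and flat. For an irreducible curve $Z\subset Y$, let $e_Z$ be its ramification index and let $\deg Z$ be the degree of the divisor $\pi_*Z$. The curves over a line satisfy $\sum e_Z\deg Z=M$. We call the line *unramified* if all these $e_Z$ equal $1$, and *inert* if, in addition, there is only one such curve.

The ramification per sheet is

$$\rho(L)=\frac1M\sum_Z(e_Z-1)\deg Z.$$

The discriminant of $\pi$, that is, the determinant of its trace form, defines the plane curve $\sum(e_Z-1)\pi_*Z$ of degree $\rho(L)M$. By Bertini's theorem, the preimage $C$ of a general line is smooth and irreducible. The Riemann–Hurwitz formula gives

$$2g(C)-2=(\rho(L)-2)M. \tag{2.1}$$

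For $0\ne f\in L$, we define

$$\operatorname{dg}f=\frac1M\sum_Z\max\{\operatorname{ord}_Zf,0\}\deg Z,$$

and we put $\operatorname{dg}0=0$. Counting poles instead of zeros gives the same number. Hence a polynomial of degree $k$ in $f_1,\dots,f_s$ has $\operatorname{dg}$ at most $k\sum_i\operatorname{dg}f_i$. The number $\operatorname{dg}f$ does not depend on $L$. Indeed, if $\Phi(\xi,\eta,f)=0$ with $\Phi$ irreducible over $\mathbb C$, then $\operatorname{dg}f$ is the degree of $\Phi$ in $(\xi,\eta)$ divided by its degree in the last variable.

**Lemma 2.3.** *Let $f$ be analytic on a connected open set $U\subset\mathbb R^2$ and algebraic over $\mathbb Q(\xi,\eta)$. If $h(f(p))\le\delta h(p)+c$ for all rational $p\in U$, then $\operatorname{dg}f\le\delta$.*

*Proof.* We may assume that $f$ is nonconstant. The polynomial $\Phi$ can be taken with algebraic coefficients. By Bertini's theorem, there is a rational line $t\mapsto p(t)$ meeting $U$ on which $\Phi$ remains irreducible and keeps both of its degrees.

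On an irreducible curve over $\overline{\mathbb Q}$, the ratio of the heights of two nonconstant functions tends to the ratio of their degrees as the heights tend to infinity [9, Section B.3]. Thus $h(f(p(t)))/h(t)\to\operatorname{dg}f$ along rational $t$ with $p(t)\in U$ and $h(t)\to\infty$. Since $h(p(t))\le h(t)+O(1)$, the result follows. □

**Lemma 2.4.** (a) *If $L'=L(f)$ has degree at most $d$ over $L$ and $\operatorname{dg}f\le\delta$, then $\rho(L')\le\rho(L)+2d\delta$.*

(b) *If $L'=L(f^{1/e})$ with $f\in L$ and $\operatorname{dg}f\le\delta$, then $\rho(L')\le\rho(L)+2\delta$.*

*Proof.* Let $k=[L':L]$, which we may assume is at least $2$. Let $C'\to C$ be the corresponding curves over a general line.

(a) The function $f$ generates the function field of $C'$ over that of $C$, and its degree on $C'$ is at most $kM\delta$. Castelnuovo's inequality [22, Theorem 3.11.3] gives $g(C')\le kg(C)+(k-1)(kM\delta-1)$. Therefore

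$$2g(C')-2\le k(2g(C)-2)+2(k-1)kM\delta.$$

Divide by $kM$ and use (2.1).

(b) The map $C'\to C$ ramifies only over zeros and poles of $f$, and there are at most $2M\delta$ of them. So $2g(C')-2\le k(2g(C)-2)+2kM\delta$, and (2.1) applies again. □

Finally, we state the classical results on fibred surfaces that will be used. Part (b) combines Noether's formula with Arakelov's theorem that the relative canonical divisor has nonnegative square.

**Lemma 2.5** ([3, Chapter III], [4]). *Let $X\to\mathbb P^1$ be a relatively minimal fibration of a smooth complex projective surface, with connected fibres of genus $g\ge2$. Let $K$ be a canonical divisor. For a fibre $F$, put $e_F=\chi_{\rm top}(F)-(2-2g)$.*

(a) *We have $e_F\ge0$, and $K\cdot E\ge0$ for each component $E$ of $F$.*

(b) *We have $\sum_Fe_F\le12(\chi(\mathcal O_X)+g-1)\le12(p_g(X)+g)$.*

## 3. Splitting of lines in coverings of the plane

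In this section we show that few lines of a pencil can have a preimage that splits into two large parts. We begin with two lemmas.

**Lemma 3.1.** *In the setting of Lemma 2.5, let $\Gamma$ be a sum of distinct components of a fibre $F$, each of multiplicity one in $F$. Then $-\Gamma^2\le2e_F$.*

*Proof.* Write $F=\sum m_iE_i$ and $F_0=\sum E_i$. Let $\mu$ be the sum of the Milnor numbers of the singular points of $F_0$. By adjunction,

$$\chi_{\rm top}(F_0)=-F_0\cdot(F_0+K)+\mu,\qquad 2g-2=K\cdot F.$$

Together with Lemma 2.5(a), this gives

$$e_F=K\cdot(F-F_0)-F_0^2+\mu\ \ge\ -F_0^2+\mu.$$

The Milnor number of a reduced plane curve singularity is at least its delta invariant. Hence $\mu\ge\sum_{i<j}E_i\cdot E_j$. Also, the relations $E_i\cdot F=0$ give

$$-F_0^2=\sum_{i<j}\Big(\frac{m_i}{m_j}+\frac{m_j}{m_i}-2\Big)E_i\cdot E_j.$$

Consequently,

$$e_F\ge\sum_{i<j}\Big(\frac{m_i}{m_j}+\frac{m_j}{m_i}-1\Big)E_i\cdot E_j.$$

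Every coefficient is positive, and it is at least $m_j/2$ when $m_i=1$. Keeping only the pairs with exactly one member in $\Gamma$, we obtain $2e_F\ge\Gamma\cdot(F-\Gamma)=-\Gamma^2$. □

**Lemma 3.2.** *Suppose that $\rho(L)\le\rho$, and let $S_1,S_2\subset\mathbb C$ have at least $D$ elements each. Then there is $P\in S_1\times S_2$ such that $\pi$ is étale at no fewer than $(1-4\rho/D)M$ points over $P$.*

*Proof.* Let $\Delta(\xi,\eta)$ be the discriminant, so that $\deg\Delta\le\rho M$. For some $s\in S_1$ we have $\Delta=(\xi-s)^k\Delta_1$ with $k\le\rho M/D$ and $\Delta_1(s,\cdot)\not\equiv0$. At some point of $S_2$, the polynomial $\Delta_1(s,\cdot)$ has order at most $\rho M/D$. This gives a point $P$ at which $\Delta$ has multiplicity at most $2\rho M/D$.

Let $\nu$ be the number of distinct points over $P$. The trace form of the fibre algebra has rank $\nu$, so $\Delta$ vanishes at $P$ to order at least $M-\nu$. Thus $\nu\ge(1-2\rho/D)M$. The fibre has length $M$, and each non-étale point has length at least $2$. So at least $2\nu-M$ points are étale. □

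We call a line *$d$-split* in $L$ if it is unramified and some set of curves over it has total degree between $M/d$ and $M/2$. A line is *vertical* if $\xi$ is constant on it.

**Theorem 3.3.** *Suppose that $L$ contains $\sqrt{\xi^6+1}$, that $\rho\ge\max\{3,\rho(L)\}$, and that $d\ge3$. Let $P\in\mathbb C^2$ be a point over which $\pi$ is étale at no fewer than $(1-\frac1{4d})M$ points. Then at most $96d\rho^2$ nonvertical lines through $P$ are $d$-split.*

*Proof.* We divide the proof into three steps.

*Step 1: the fibration.* Resolve the singularities of $Y$ and the indeterminacy of the pencil of lines through $P$. At each étale point over $P$, perform exactly one blow-up. We obtain a smooth projective surface $X$ with morphisms to $\mathbb P^2$ and $\mathbb P^1$. Let $H$ be the pullback of a line, so that $H^2=M$.

The étale points over $P$ give disjoint sections $R_a$ of $X\to\mathbb P^1$ with

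$$R_a^2=-1,\qquad R_a\cdot H=0.$$

Since a section exists, the fibres are connected. Every curve dominating a nonvertical line also dominates the curve $w^2=\xi^6+1$, and so has geometric genus at least $2$. In particular, the general fibre has genus $g\ge2$. Let $X\to\bar X$ be the relatively minimal model of the fibration.

*Step 2: an upper bound for $\sum e_F$.* Let $C$ be the preimage of a general line. The preimages of lines in $Y$ form a flat family, so (2.1) yields

$$g\le g(C)\le1+(\rho-2)M/2.$$

By adjunction, $K_X\cdot C\le(\rho-3)M$. Since $C$ is nef, $K_X-jC$ has no nonzero section when $j>\rho-3$. Restricting successively to $C$, we find

$$p_g(X)\le\sum_{0\le j\le\rho-3}h^0\big(C,(K_X-jC)|_C\big)\le(\rho-2)\big((\rho-3)M+1\big).$$

Hence $p_g(X)+g\le\rho^2M$. The geometric genus is a birational invariant, so Lemma 2.5(b) shows that the fibres of $\bar X$ satisfy

$$\sum_Fe_F\le12\rho^2M. \tag{3.1}$$

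*Step 3: a lower bound for each split line.* Let $\ell$ be a nonvertical $d$-split line through $P$. Let $C_1\subset X$ be the strict transform of a union of curves over $\ell$ of total degree $M_1\in[M/d,M/2]$.

The fibre of $X$ corresponding to $\ell$ consists of curves that dominate $\ell$ and curves that map to points of $\mathbb P^2$. Curves of the first kind have multiplicity one because $\ell$ is unramified. They are not rational, so they are not contracted in $\bar X$. Let $\Gamma$ be the image of $C_1$ in $\bar X$, and let $\Gamma'$ be the total pullback of $\Gamma$ to $X$. Then $\Gamma'-C_1$ is effective and consists of curves of the second kind. Thus

$$\Gamma'^2=\Gamma^2,\qquad \Gamma'\cdot H=M_1.$$

The remaining curves over $\ell$ have total degree $M-M_1$, so they contain at most $M-M_1$ of the étale points over $P$. Therefore $C_1$ meets $k\ge M_1-M/(4d)$ of the sections $R_a$. Let $R$ be the sum of these $k$ sections. Then $R^2=-k$, $\Gamma'\cdot R\ge k$ and $R\cdot H=0$. By the Hodge index theorem,

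$$\Gamma^2+k\le(\Gamma'+R)^2\le\frac{\big((\Gamma'+R)\cdot H\big)^2}{H^2}=\frac{M_1^2}{M}\le\frac{M_1}2.$$

It follows that

$$-\Gamma^2\ge\frac{M_1}2-\frac M{4d}\ge\frac M{4d}.$$

By Lemma 3.1, the fibre corresponding to $\ell$ has $e_F\ge M/(8d)$. Comparing this with (3.1) completes the proof. □

## 4. Solvability criteria for the SOCAVEs

We now construct the equations and prove the main result.

For $k\ge3$ and $s\ge0$, let $\Sigma_k(s,y)$ be the following system in the nonnegative unknowns $y,w_1,\dots,w_{k-1}$:

$$(s+w_j,\ s-w_j,\ 2w_{j-1})\in\mathcal K^3\quad(1\le j\le k),\qquad\text{where } w_0:=y,\quad w_k:=y+s.$$

These constraints say that $w_{j-1}^2\le sw_j$. Fix $m\ge3$. For $\xi>0$ and $\eta\in\mathbb R$, consider

$$\Sigma_m(s,y_1),\qquad\Sigma_{m+1}(s,y_2),\qquad\Sigma_{m+2}(\xi s+y_1,\,y_3),\qquad y_2+y_3-\eta s\ge0.$$

This system has the form

$$z\in\mathbb R^{3m+3}_+,\qquad Gz+s\,g(\xi,\eta)\in\mathcal K':=(\mathcal K^3)^{3m+3}\times\mathcal K^1, \tag{4.1}$$

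where $G$ is a fixed integer matrix and $g$ is affine with integer coefficients. Let $\alpha,\beta,\gamma$ be the positive roots of

$$t^{D}-t-1,\qquad t^{2D}-t-1,\qquad t^{4D}-t-1,\qquad\text{where }D=2^m. \tag{4.2}$$

**Lemma 4.1.** *For $s=0$, the only solution of (4.1) is $z=0$. For $s>0$, the system (4.1) has a solution if and only if*

$$\eta\le\beta+\gamma(\xi+\alpha). \tag{4.3}$$

*Proof.* The system $\Sigma_k(0,y)$ forces all its unknowns to vanish, which proves the first claim. For $s>0$, the system $\Sigma_k(s,y)$ implies $w_j/s\ge(y/s)^{2^j}$, and hence $(y/s)^{2^k}\le y/s+1$. Conversely, if this inequality holds, we may take $w_j=s(y/s)^{2^j}$ for $j<k$. The possible values are therefore

$$0\le y_1\le\alpha s,\qquad 0\le y_2\le\beta s,\qquad 0\le y_3\le\gamma(\xi s+y_1).$$

Maximizing $y_2+y_3$ gives (4.3). □

**Lemma 4.2.** *Let $d<D$. Suppose that a field $Q$ is obtained from $\mathbb Q(\xi,\eta)$ by finitely many steps, each of which has degree at most $d$ or adjoins a radical. Then the Galois group over $Q$ of the product of the polynomials (4.2) contains $\mathfrak A_D\times\mathfrak A_{2D}\times\mathfrak A_{4D}$. In particular, it is transitive on the triples consisting of one root of each polynomial.*

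*Proof.* Denote the product of alternating groups by $N$. By Osada's theorem [17], the Galois group of $t^k-t-1$ over $\mathbb Q$ is $\mathfrak S_k$. The Galois group $\mathfrak G$ of the product therefore has the three pairwise nonisomorphic simple groups $\mathfrak A_D,\mathfrak A_{2D},\mathfrak A_{4D}$ among its composition factors. Since $\mathfrak G/(\mathfrak G\cap N)$ is abelian, they are composition factors of $\mathfrak G\cap N$. Comparing orders gives $N\subset\mathfrak G$. The group is unchanged over $\mathbb Q(\xi,\eta)$.

A step of degree at most $d$ replaces the group by a subgroup of index at most $d$. This subgroup still contains $N$, because none of the three simple groups has a proper subgroup of index less than $D$. A radical step lies in a solvable Galois extension. The new group then contains a normal subgroup of the old group with solvable quotient, and so contains the perfect group $N$. □

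**Proposition 4.3.** *If a criterion of type $(T,d,\delta)$ with input $(\xi,\eta)$ decides (4.3) for all $\xi>0$ and $\eta\in\mathbb R$, then $2^m\le864\,d^3T^2\delta^2$.*

*Proof.* Put $\rho=3Td\delta$, and suppose to the contrary that

$$D>96d\rho^2. \tag{4.4}$$

For each triple $(\alpha',\beta',\gamma')$ of complex roots of (4.2), we call $\eta=\beta'+\gamma'(\xi+\alpha')$ a *conjugate line*. Let $\ell_0$ be the one given by $(\alpha,\beta,\gamma)$.

*Step 1: a tower of fields.* The tree is finite and its operations are semialgebraic. Hence, outside a real algebraic curve, the path is locally constant and the computed numbers are analytic functions of the input. Choose a small disc $U\subset\{\xi>0\}$, centred on $\ell_0$, that meets this curve at most in $\ell_0$. On one open half $U^-$ of the disc, all inputs follow the same path. By Lemma 2.3, every function computed on this path has $\operatorname{dg}$ at most $\delta$.

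Start from $Q_0=\mathbb Q(\xi,\eta,\sqrt{\xi^6+1})$ and adjoin the roots extracted on the path. This gives fields

$$Q_0\subset Q_1\subset\dots\subset Q_t,\qquad t\le T,$$

of meromorphic functions on $U^-$. Put $L_j=\mathbb CQ_j$ and $M_j=[L_j:\mathbb C(\xi,\eta)]$. Since $\rho(L_0)=3$, Lemma 2.4 yields

$$\rho(L_j)\le3+2Td\delta\le\rho.$$

*Step 2: symmetry among the conjugate lines.* Let $k$ be the field of algebraic numbers contained in $Q_t$. The extension $Q_t/k$ is regular, and $\xi,\eta$ are algebraically independent over $\mathbb C$. So $Q_t$ and $\mathbb C$ are linearly disjoint over $k$. Every automorphism of $\mathbb C$ over $k$ therefore extends to an automorphism of $L_t$ that fixes $Q_t$ pointwise and preserves each $L_j$.

By Lemma 4.2, these automorphisms carry $\ell_0$ to every conjugate line. They also permute the valuations associated with the curves over these lines. Consequently, in each $L_j$, all conjugate lines have the same ramification indices and the same degrees of curves over them. Moreover, if $f\in Q_t$ has a zero, or a pole, along a curve over $\ell_0$, then the same is true over every conjugate line.

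*Step 3: all conjugate lines are inert in $L_t$.* They are inert in $L_0$, because $\xi^6+1$ is not a square on a nonvertical line. Assume that they are inert in $L_{j-1}$. There are two kinds of steps.

- If $[L_j:L_{j-1}]\le d$, then every curve over a conjugate line has degree at least $M_{j-1}\ge M_j/d$.
- If the step adjoins a radical, then $L_j/L_{j-1}$ is Galois. The curves over a conjugate line then have equal degrees and equal ramification indices.

In either case, a ramified conjugate line contributes at least $1/d$ to $\rho(L_j)$. There are at least $D$ distinct conjugate lines, and $D>d\rho$. By Step 2, none of them is ramified.

Suppose that they are not inert in $L_j$. In the first case, the curve of smallest degree over such a line has degree in $[M_j/d,M_j/2]$. In the second case, if there are $q\ge2$ curves, then $\lfloor q/2\rfloor$ of them have total degree in $[M_j/3,M_j/2]$. So every conjugate line is $d$-split.

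Apply Lemma 3.2 to the grid of points $(-\alpha',\beta')$. By (4.4) we have $4\rho/D\le1/(4d)$, so one grid point satisfies the hypothesis of Theorem 3.3 for $L_j$. Through this point pass $4D$ conjugate lines, with distinct slopes $\gamma'$. Theorem 3.3 gives $4D\le96d\rho^2$, contrary to (4.4). This completes the induction.

*Step 4: the criterion does not detect $\ell_0$.* By Steps 2 and 3, a nonzero $f\in Q_t$ with a zero or a pole along the curve over $\ell_0$ satisfies $\operatorname{dg}f\ge D$.

Let $\mathcal F\subset Q_t$ consist of all functions computed on the path, together with the principal subresultant coefficients of $p$ and $p'$ for each polynomial $p$ used at a root node of degree at most $d$. These coefficients are polynomials of degree at most $2d$ in at most $d$ computed functions. Thus every member of $\mathcal F$ has $\operatorname{dg}$ at most $2d^2\delta<D$. So no nonzero member has a zero or a pole along the curve over $\ell_0$.

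Only finitely many points of $\ell_0$ lie on the branch curve of $L_t$, or on the image of a zero or polar divisor of a nonzero member of $\mathcal F$. Replace $U$ by a sufficiently small disc centred at some other point of $\ell_0\cap U$. Every member of $\mathcal F$ now continues from $U^-$ to a real analytic function on $U$, which is either identically zero or nowhere zero.

We check, node by node, that all inputs in $U$ follow the original path and compute these continuations. This is clear for arithmetic operations, sign tests and radicals. At any other root node, the subresultants show that the number of distinct complex roots is constant on $U$. The real roots are therefore continuous and never meet [6, Chapter 5]. So the continuation of the $i$-th real root is still the $i$-th real root.

The criterion thus gives the same answer on both sides of $\ell_0$, which is a contradiction. □

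We are now ready to state the main result.

**Theorem 4.4.** *Let $m\ge3$, $n=12m+13$ and $\mathcal K=\mathbb R_+^{3m+3}\times\mathcal K'$. Let $A$ be the rational orthogonal $n\times n$ matrix obtained from (4.1) by Lemma 2.1. Suppose that a criterion of type $(T,d,\delta)$ decides either of the following questions.*

(a) *Given $b\in\mathbb R^n$, does the SOCAVE $Ax-|x|=b$ have a solution?*

(b) *Given $g$, is there $z\ge0$ with $Gz+g\in\mathcal K'$?*

*Then $864\,d^3T^2\delta^2\ge2^m$.*

*Proof.* Take $g=g(\xi,\eta)$, and take $b$ as in Lemma 2.1. For $\xi>0$, Lemmas 2.1 and 4.1 show that both questions are equivalent to (4.3). The vectors $g$ and $b$ are affine in $(\xi,\eta)$ with rational coefficients, so their heights are at most $h(\xi,\eta)+O(1)$. Computing them first gives a criterion of type $(T,d,\delta)$ for (4.3), and Proposition 4.3 applies. □

**Remark 4.5.** (a) The cone $\mathcal K^3$ is isomorphic over $\mathbb Q$ to the cone of positive semidefinite $2\times2$ matrices. So Theorem 4.4(b) also applies to semidefinite feasibility.

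(b) The exponential order in Proposition 4.3 is best possible. Three root extractions of degree at most $2^{m+2}$ decide (4.3) with $\delta=O(1)$.

(c) No such bound holds for the standard absolute value equation. Its solvability is decided by the signs of minors of $2^n$ linear systems, with no roots and with $\delta=O(n)$. Nor does it hold for a fixed number of cones. In the unknowns $x_+$ and $x_-$, with squared slack variables, (1.2) can be written as $O(r)$ quadratic equations. The algorithm of [8] then needs no roots and has $\delta=n^{O(r)}$.

We next drop the restriction on heights and consider machines over $\mathbb R$ in the sense of Blum, Shub and Smale [5]. Such a machine has finitely many real constants and performs arithmetic operations and comparisons at unit cost, but it does not extract roots.

For an integer polynomial $f$, let $\tau(f)$ be the least number of additions, subtractions and multiplications needed to build $f$ from $1$ and the variables. The $\tau$-conjecture [19, 20] asserts that a nonzero $f\in\mathbb Z[t]$ has at most $(1+\tau(f))^{O(1)}$ integer roots. The proof below adapts the generic path argument of Shub and Smale [19]. The link between short programs and factoring is due to Lipton [13].

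**Theorem 4.6.** *Suppose that a machine over $\mathbb R$ decides in time $t(n)$ whether (1.1) has a solution, for orthogonal $A$ and products of cones $\mathcal K^1$ and $\mathcal K^3$.*

(a) *If the $\tau$-conjecture holds, then $t(4m+1)\ge2^{\Omega(m)}$.*

(b) *If $t$ is polynomially bounded, then for infinitely many $l$ there are Boolean circuits of size $l^{O(1)}$ that factor at least one quarter of the products of an $l$-bit prime and an $(l+1)$-bit prime.*

*Proof.* Apply Lemma 2.1 to

$$z\in\mathbb R^m_+,\qquad(a_i+1,\ a_i-1,\ 2z_i)\in\mathcal K^3\quad(1\le i\le m),\qquad\sum_iz_i-c\ge0.$$

For $a>0$, the machine then decides $c\le\sum_i\sqrt{a_i}$ in time $t'=t(4m+1)+m^{O(1)}$, where we may assume $t'\ge m$.

Choose positive $u_1,\dots,u_m$ algebraically independent over the field of machine constants. Follow the input $a_i=u_i^2$, $c=\sum_iu_i$, keeping numerators and denominators separately. This input lies on the boundary, so nearby inputs cannot all follow its path. Hence some tested numerator $F(a,c)\not\equiv0$ vanishes there. The polynomial $F(u_1^2,\dots,u_m^2,c)$ thus vanishes on the hyperplane $c=\sum_iu_i$. Being even in each $u_i$, it vanishes on all the hyperplanes $c=\sum_i\pm u_i$.

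The machine constants are quotients of elements of a fixed ring that is free of finite rank over a polynomial ring $\mathbb Z[\theta_1,\dots,\theta_s]$. Computing in a basis of this ring multiplies the cost by a constant. Taking a nonzero coordinate, we obtain $0\ne\Psi\in\mathbb Z[\theta,u,c]$ with $\tau(\Psi)=O(t')$ that is divisible by every $c-\sum_i\pm u_i$. Its degree is $2^{O(t')}$.

Now choose all variables independently and uniformly in $\{1,\dots,N\}$, with $N=2^{O(t')}$ sufficiently large. By the Schwartz–Zippel lemma, with probability at least $3/4$ the value of $\Psi$ is nonzero and the $2^m$ sums $\sum_i\pm u_i$ are distinct.

(a) Fix such values of $\theta$ and $u$, and leave $c$ free. We get a nonzero polynomial with $2^m$ integer roots and with $\tau=O(mt')$. The conjecture gives $t'\ge2^{\Omega(m)}$, and the claim follows.

(b) Let $p\le2^{m/3}$ be an odd prime. For uniform residues modulo $p$, the $2^m$ values $c-\sum_i\pm u_i$ are uniform and pairwise independent. By Chebyshev's inequality, none of them vanishes with probability at most $p/2^m$. For our choice of integers, this probability changes by at most $(m+1)p/N$. Summing over $p$, we see that for large $m$ there is a nonzero integer value $Z$ of $\Psi$ divisible by all these primes, with $\tau(Z)=m^{O(1)}$.

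Since $Z$ has finitely many prime factors, there is $l\ge\lfloor m/3\rfloor$ such that at least half of the $l$-bit primes, but fewer than half of the $(l+1)$-bit primes, divide $Z$. For at least a quarter of the corresponding pairs $(p,q)$, we have $\gcd(Z,pq)=p$. Running the program for $Z$ modulo $pq$ and taking the gcd requires a circuit of size $l^{O(1)}$. □

## 5. Criteria for unique solvability, SOCEiCP and SOCQEiCP

In this section we transfer the unconditional bound to the other problems of [15]. With the notation of (4.1), put

$$\widehat{\mathcal K}=\mathbb R_+^{3m+4}\times\mathcal K',\qquad V=\begin{bmatrix}G&g(\xi,\eta)&-I\end{bmatrix}.$$

The cone $\widehat{\mathcal K}$ has dimension $12m+14$.

**Theorem 5.1.** *Let $m\ge3$. Suppose that a criterion of type $(T,d,\delta)$ decides one of the following questions over $\widehat{\mathcal K}$, for all symmetric positive semidefinite matrices $C$.*

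(a) *Does the SOCAVE $(C+I)x+(C-I)|x|=0$ have a unique solution?*

(b) *Does the SOCEiCP$(I,-C)$ have a solution with $\lambda=0$?*

(c) *Does the SOCQEiCP$(I,0,C)$ have a solution?*

*Then $3456\,d^3T^2\delta^2\ge2^m$.*

*Proof.* Take $C=V^TV$. By Lemma 4.1, for $\xi>0$ the inequality (4.3) is equivalent to

$$\widehat{\mathcal K}\cap\ker V\ne\{0\}. \tag{5.1}$$

The equation in (a) reads $x_-=Cx_+$. It implies $x_+^TCx_+=0$, and hence $Vx_+=0$ and $x_-=0$. So its solution set is $\widehat{\mathcal K}\cap\ker V$, and uniqueness is the negation of (5.1).

In (b), complementarity gives $\|Vx\|^2=0$. In (c), it gives $\lambda^2\|x\|^2+\|Vx\|^2=0$. Either equation implies (5.1). Conversely, a nonzero vector in $\widehat{\mathcal K}\cap\ker V$, scaled so that $a^Tx=1$, solves both problems with $\lambda=0$ and $y=0$.

The entries of $C$ are integer polynomials of degree at most $2$ in $(\xi,\eta)$. We therefore obtain a criterion of type $(T,d,2\delta)$ for (4.3), and Proposition 4.3 applies. □

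## 6. Concluding remarks

We have shown that, over products of second-order cones, the solvability of the SOCAVE has no exact criterion with $T$, $d$ and $\delta$ all polynomial in the dimension. This holds already for a fixed orthogonal matrix and cones of dimension at most three. Criteria of polynomial type do exist for the orthant and for any fixed number of cones. So sufficient conditions may pass from one cone to a Cartesian product, but exact conditions of this type do not.

Two questions remain open. First, Theorem 4.4 allows roots and restricts heights, whereas Theorem 4.6 leaves heights unrestricted and allows no roots. We have no superpolynomial bound when both restrictions are removed. Second, our criteria are finite trees and do not round. The results therefore leave open whether rational instances can be decided in time polynomial in their bit length.
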